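\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Short Proof of Threshold Optimality for Age of Information Plus Transmission Cost under Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node generates updates at random times and can deliver any of them to a monitor instantly, at a fixed price. Its goal is to minimize the long-run average of age of information plus transmission cost. The main theorem of Saurav and Vaze (2021) states that an explicit threshold policy is optimal when the updates form a Poisson process. We give a short proof from two facts: Poisson arrivals see time averages, and an elementary inequality in one variable. The proof applies directly to every causal policy, including those that randomize, use the whole history, or hold updates back. It gives optimality both almost surely and in expectation. We also give short proofs of their two bounds on the ratio of long-run online cost to long-run offline cost. For their randomized policy, we improve the variance-dependent bound to $2$ for all i.i.d.\ positive inter-generation times with finite variance.
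\end{abstract}

\section{Introduction}
Remote monitoring and control depend on the receiver having recent data. The \emph{age of information} (AoI) \cite{kaul} measures this by the time since the newest update at the receiver was generated. Keeping the age small takes energy, so a node that pays for each transmission has to choose which updates to send.

Saurav and Vaze \cite{sv} studied this choice for one node with randomly generated updates and instantaneous transmissions. Suppose that updates form a Poisson process of rate $q$ and that each transmission has weighted cost $K$. Their main theorem says that it is optimal to send a new update exactly when the age exceeds
\[
\theta=\sqrt{1/q^2+2K}-1/q .
\]
The cost of this policy is easy to compute. The work lies in showing that no causal policy does better.

We show this by changing the way age is billed. Age up to $\theta$ is paid continuously, while the excess over $\theta$ is paid only at generation instants, with weight $1/q$. A causal policy cannot foresee these instants, so its average bill stays the same. Under the new billing, a cycle between two transmitted updates costs exactly $\theta+1/q$ per unit time if its length is at least $\theta$, and more if it is shorter. This is the cost of the threshold policy. The proof below is this argument, with a cap on the excess to keep it bounded.

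\subsection{Related Work}
\subsubsection{Stochastic Arrival Model}
The only earlier proof that we know for this model is the one in \cite{sv}. It restricts attention first to policies that never hold an update back, and then to stationary policies. It expresses their cost through the mean and variance of the cycle length, finds the least possible variance, and optimizes over both quantities. Remark~\ref{rem:compare} discusses two of these steps.

For the slotted model without a buffer, threshold optimality is proved in \cite{hsu,hmd} by passing to the limit in discounted Markov decision problems. Ni\~no-Mora \cite{nino} treats general age costs and unreliable channels using partial conservation laws. The problem without a buffer is also closely related to preventive replacement at random opportunities, where control-limit policies were analyzed much earlier \cite{ds,dd}.

For inter-generation times with mean $\mu$ and variance $\sigma^2$, a randomized policy is shown in \cite{sv} to have competitive ratio at most $\max\{2,1+\sigma^2/\mu^2\}$. The sequel \cite{sv2} allows several sources and transmission delays, and reports upper and lower bounds depending on $\sigma^2/\mu^2$ for a different policy. Saurav \cite{saurav} notes that the usual lower bounds ignore the variance, and gives a $3$-competitive policy for AoI in a multi-source M/G/1 system. We do not treat these larger models.

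\subsubsection{Generate At Will Model}
Threshold rules also arise when the node chooses its own sampling times, under random delays \cite{sun} or Poisson energy arrivals \cite{wu,arafa}. For a unit battery, the proofs reduce to renewal policies and then optimize a single cycle. Lower bounds on age in terms of the transmission rate appear in \cite{kadota} and are used in \cite{sv}. Part of Lemma~\ref{lem:offline} is a bound of this kind.

\subsection{Our Contributions}
\begin{itemize}
\item For Poisson arrivals, we prove the main theorem of \cite{sv} over all causal policies (Theorem~\ref{thm:main}). The proof needs no reduction to a subclass of policies, no variance bound and no dynamic programming. Its probabilistic tool is Wolff's theorem that Poisson arrivals see time averages (PASTA) \cite{wolff}, whose short proof we include. Adding a mean-zero term to a cost and then bounding it on each sample path is a known method, called martingale duality or information relaxation \cite{rogers,bss}. Our contribution is a choice of this term that reduces the problem to an inequality in one variable, even when updates can be held back.
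\item We derive both competitive ratio bounds of \cite{sv}, for long-run costs, from one offline lower bound. For i.i.d.\ positive inter-generation times with finite variance, this improves the bound for their randomized policy to $2$ (Theorem~\ref{thm:sr}). No smaller constant holds for that policy over this class of distributions.
\end{itemize}
The model, both policies and their parameters are from \cite{sv}. No result of that paper is used in our proofs.

\section{System Model}\label{sec:model}
Updates, or packets, are generated at times $0=t_0<t_1<t_2<\cdots$. The gaps $t_i-t_{i-1}$ are i.i.d.\ copies of a positive random variable $X$ with mean $\mu$ and finite variance. The monitor starts with the packet generated at time $0$. At any time, the node may transmit any packet generated so far, and the monitor receives it at once.

Let $\lambda(t)$ be the largest generation time among packets received strictly before $t$, with $\lambda(0)=0$. The age is $\Delta(t)=t-\lambda(t)$. It is left-continuous: at a transmission instant, $\Delta$ records the age just before the transmission. Let $R(t)$ count the transmissions in $(0,t]$. Each has price $c\ge0$ and weight $\rho\ge0$, and we put $K=\rho c$. The total cost and the long-run cost of a policy $\pi$ are
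\begin{equation}\label{eq:cost}
J(t)=KR(t)+\int_0^t\!\Delta(s)\,ds,\quad
\Gamma_\pi=\liminf_{t\to\infty}\frac{J(t)}{t}.
\end{equation}
We use the lower limit so that our lower bounds do not require the limit to exist.

Let $\cF_t$ be generated by the arrivals up to time $t$ and by the node's private randomness, which is independent of the arrivals. A policy is \emph{causal} if its actions up to time $t$ are $\cF_t$-measurable for every $t$. An \emph{offline} policy may depend on all the generation times.

\begin{definition}\label{def:cycle}
Fix any policy and a horizon $t>0$. Let $g_1<\dots<g_{n-1}$ be the generation times in $(0,t)$ of the packets transmitted by time $t$, and put $g_0=0$ and $g_n=t$. The $k$th \emph{cycle} is $(g_{k-1},g_k]$, and its length is $T_k=g_k-g_{k-1}$.
\end{definition}

Thus $\sum_kT_k=t$ and $R(t)\ge n-1$. A packet received strictly before $g_k$ was generated no later than $g_{k-1}$, so
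\begin{equation}\label{eq:age}
\Delta(g_{k-1}+x)\ge x\qquad\text{for }0<x\le T_k.
\end{equation}
This holds whether or not packets are held back.

To evaluate particular policies we use the renewal reward theorem \cite[Sec.~3.6]{ross}. It says that if nonnegative rewards accrue over consecutive periods whose (length, reward) pairs are i.i.d., with finite positive mean length, then the reward per unit time tends to the mean reward divided by the mean length. This holds almost surely (a.s.) and in expectation. Hence, if a policy sends packets only at their generation instants, with i.i.d.\ gaps $T$ of finite mean between transmissions, then in both senses
\begin{equation}\label{eq:renewal}
\lim_{t\to\infty}\frac{J(t)}t=\frac{K+\E[T^2]/2}{\E[T]}.
\end{equation}

\section{Exponential Distribution}\label{sec:exp}
In this section $X$ is exponential with rate $q>0$. Put
\begin{equation}\label{eq:gamma}
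\gamma=\sqrt{1/q^2+2K},\qquad\theta=\gamma-1/q\ge0.
\end{equation}
We show that every causal policy costs at least $\gamma$, and then that the threshold policy costs exactly $\gamma$.

\begin{lemma}[PASTA \cite{wolff}]\label{lem:pasta}
If $Z$ is a nonnegative, bounded, left-continuous process adapted to $(\cF_t)$, then a.s.
\[
\int_0^tZ(s)\,ds=\frac1q\sum_{0<t_i\le t}Z(t_i)+o(t).
\]
\end{lemma}
\begin{IEEEproof}
The standard argument is given in the Appendix.
\end{IEEEproof}

For a cap $H>\theta$, the part of the age that we bill at generation instants is
\[
\varphi(x)=\max\{\min\{x,H\}-\theta,\,0\}.
\]
Note that $0\le\varphi\le H$, and that both $\varphi(x)$ and $x-\varphi(x)$ are nondecreasing. The bill for a cycle of length $T$ is then
\[
B(T)=K+\int_0^T\big(x-\varphi(x)\big)\,dx+\frac{\varphi(T)}q .
\]

\begin{lemma}\label{lem:cycle}
For every $T\ge0$, we have $B(T)\ge\big(\gamma-\frac1{2q^2H}\big)T$.
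\end{lemma}
\begin{IEEEproof}
For $T\le\theta$ we have $\gamma-T\ge1/q$, so by \eqref{eq:gamma},
\[
B(T)-\gamma T=K+\frac{T^2}2-\gamma T=\frac{(\gamma-T)^2-1/q^2}{2}\ge0,
\]
with equality at $T=\theta$. On $(\theta,H)$ we have $B'=\theta+1/q=\gamma$, so $B(T)=\gamma T$ on $[\theta,H]$. For $T=H+y$ with $y>0$, we have $B'(T)=\theta+y$, and therefore
\[
B(T)-\gamma T=\frac{y^2}2-\frac yq\ge-\frac1{2q^2}\ge-\frac{T}{2q^2H}.
\]
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Under Poisson arrivals, every causal policy $\pi$ satisfies $\Gamma_\pi\ge\gamma$ a.s.
\end{theorem}
\begin{IEEEproof}
Fix $H>\theta$. Almost surely,
\begin{align*}
J(t)&\stackrel{(a)}{=}KR(t)+\int_0^t\big(\Delta(s)-\varphi(\Delta(s))\big)\,ds\\
&\qquad+\frac1q\sum_{0<t_i\le t}\varphi(\Delta(t_i))+o(t)\\
&\stackrel{(b)}{\ge}\sum_{k=1}^nB(T_k)-K-\frac Hq+o(t)\\
&\stackrel{(c)}{\ge}\Big(\gamma-\frac1{2q^2H}\Big)t+o(t).
\end{align*}
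Step $(a)$ is Lemma~\ref{lem:pasta} with $Z=\varphi(\Delta)$, and is the only use of causality. In $(b)$ we keep only the arrivals $g_1,\dots,g_{n-1}$ in the sum, and use $R(t)\ge n-1$, the bound \eqref{eq:age}, and the monotonicity of $\varphi(x)$ and $x-\varphi(x)$. We subtract $K+H/q$ because the last cycle need not end with a transmitted packet. Step $(c)$ is Lemma~\ref{lem:cycle} with $\sum_kT_k=t$. Now divide by $t$, let $t\to\infty$, and let $H\to\infty$ through the integers.
\end{IEEEproof}

\subsection{Optimality of the Threshold Policy}
Algorithm~\ref{alg:threshold} is the policy of \cite{sv}, and Theorem~\ref{thm:main} is their main theorem.

\begin{algorithm}
\caption{Threshold policy $\pi^*_{ON}$ of \cite{sv}.}
\label{alg:threshold}
\begin{algorithmic}[1]
\FOR{each generation time $t_i$, $i\ge1$}
\STATE send the new packet if $\Delta(t_i)>\theta$; otherwise drop it.
\ENDFOR
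\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Poisson arrivals of any rate $q>0$, and for any $\rho c\ge0$, the policy $\pi^*_{ON}$ has long-run cost $\gamma=\sqrt{1/q^2+2\rho c}$. It is optimal among all causal policies, both a.s.\ and in expectation.
\end{theorem}
\begin{IEEEproof}
By memorylessness, the gaps between transmissions are i.i.d.\ copies of $\theta+X$, with mean $\gamma$ and variance $1/q^2$. By \eqref{eq:renewal}, the cost is
\[
\frac{K+(\gamma^2+1/q^2)/2}{\gamma}=\gamma,
\]
a.s.\ and in expectation. Every causal policy has $\Gamma_\pi\ge\gamma$ a.s.\ by Theorem~\ref{thm:lower}, and hence $\liminf_t\E[J(t)]/t\ge\gamma$ by Fatou's lemma.
\end{IEEEproof}

In particular, $\pi^*_{ON}$ minimizes the ratio \eqref{eq:renewal} over the causal policies to which that formula applies. This is the form in which the result is stated in \cite[Theorem~3]{sv}.

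\begin{remark}\label{rem:compare}
The proof avoids two steps of \cite{sv} that need further justification. First, the proof of their Theorem~1 compares a policy with one that sends the same packets without waiting. The latter need not be causal, since the fate of a held packet can depend on later arrivals. Second, the proof of their Lemma~2 treats the last inter-generation time of a cycle as independent of the sum of the earlier ones. This fails for $\pi^*_{ON}$ when $\theta>0$: the last gap must exceed $\theta$ if it is the only one, but need not otherwise.

Both conclusions can be recovered. Theorem~\ref{thm:main} exhibits an optimal policy that never waits. For the variance bound, take a causal policy to which \eqref{eq:renewal} applies. Since $\E[T]\ge1/q$, we can choose $K\ge0$ with $\gamma=\E[T]$. Theorem~\ref{thm:lower} and \eqref{eq:renewal} then give $\Var(T)\ge\gamma^2-2K=1/q^2$.
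\end{remark}

\subsection{Comparison with Offline Policies}
A causal policy $\pi$ has \emph{competitive ratio} at most $\alpha$ if, a.s., its average cost converges and $\Gamma_\pi\le\alpha\Gamma_{\pi'}$ for every offline policy $\pi'$. As in the proofs of \cite{sv}, this compares long-run costs under the given arrival distribution. It is not a guarantee for adversarial arrival sequences.

The next lemma holds for every distribution allowed in Section~\ref{sec:model}. Let $A=\E[X^2]/(2\mu)$.

\begin{lemma}\label{lem:offline}
Almost surely, every offline policy $\pi'$ satisfies
\[
\Gamma_{\pi'}\ge(1-w)A+\sqrt{2wK}\qquad\text{for all }w\in[0,1].
\]
\end{lemma}
\begin{IEEEproof}
The age is never below the age obtained by sending every packet at once. By \eqref{eq:renewal} with $K=0$, this gives $\int_0^t\Delta(s)\,ds\ge At+o(t)$ a.s., for all policies simultaneously. Also, by \eqref{eq:age} and the AM--GM inequality,
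\begin{align*}
KR(t)+w\int_0^t\Delta(s)\,ds&\ge\sum_{k=1}^n\Big(K+\frac{wT_k^2}2\Big)-K\\
&\ge\sqrt{2wK}\,t-K.
\end{align*}
Add $1-w$ times the first bound to the second.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem~4]{sv}}]\label{thm:cr}
Under Poisson arrivals, the competitive ratio of $\pi^*_{ON}$ is at most $\sqrt2$, and it tends to $1$ as $q^2\rho c\to\infty$.
\end{theorem}
\begin{IEEEproof}
Here $A=1/q$. Lemma~\ref{lem:offline} with $w=0$ and $w=1$ gives $\Gamma_{\pi'}\ge\max\{1/q,\sqrt{2K}\}$. Hence $\gamma^2=1/q^2+2K\le2\Gamma_{\pi'}^2$. For $K>0$, it also gives $\gamma/\Gamma_{\pi'}\le\sqrt{1+1/(2q^2K)}$.
\end{IEEEproof}

\section{General Distribution}
Now let $X$ be any positive random variable with finite variance. Algorithm~\ref{alg:sr} is the randomized policy of \cite{sv}. It uses $p=\min\{\mu/\sqrt K,1\}$, with $p=1$ when $K=0$.

\begin{algorithm}
\caption{Randomized policy $\pi^*_{SR}$ of \cite{sv}.}
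\label{alg:sr}
\begin{algorithmic}[1]
\FOR{each generation time $t_i$, $i\ge1$}
\STATE send the new packet with probability $p$, independently of everything else; otherwise drop it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following theorem implies the bound $\max\{2,1+\Var(X)/\mu^2\}$ of \cite[Theorem~5]{sv}.

\begin{theorem}\label{thm:sr}
For i.i.d.\ positive inter-generation times with finite variance, the competitive ratio of $\pi^*_{SR}$ is at most $2$.
\end{theorem}
\begin{IEEEproof}
The gap $T$ between transmissions is a sum of $M$ independent copies of $X$, where $M$ is geometric with parameter $p$ and independent of them. Since $\E[M]=1/p$ and $\E[M(M-1)]=2(1-p)/p^2$,
\[
\E[T]=\frac\mu p,\qquad\E[T^2]=\frac{\E[X^2]}p+\frac{2(1-p)\mu^2}{p^2}.
\]
By \eqref{eq:renewal},
\begin{equation}\label{eq:sr}
\Gamma_{\pi^*_{SR}}=A+\frac{(1-p)\mu}p+\frac{pK}\mu\le A+2\sqrt K,
\end{equation}
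because the choice of $p$ makes each fraction at most $\sqrt K$. Lemma~\ref{lem:offline} with $w=1/2$ gives $2\Gamma_{\pi'}\ge A+2\sqrt K$ for every offline policy $\pi'$.
\end{IEEEproof}

The variance drops out because it enters \eqref{eq:sr} only through $A$, which offline policies must also pay.

\begin{remark}
The constant $2$ cannot be lowered for this policy over this class of distributions. Take $K=1$, and let $X=2$ with probability $\epsilon$ and $X=\epsilon^2$ otherwise. As $\epsilon\to0$, we have $\mu\to0$ and $A\to1$, so $\Gamma_{\pi^*_{SR}}\to3$ by \eqref{eq:sr}. The policy that sends exactly the packets ending a gap of length $2$ has $\E[T]\to2$ and $\E[T^2]\to4$. Its cost tends to $3/2$ by \eqref{eq:renewal}.
\end{remark}

\section{Conclusion}
For one node with Poisson arrivals and instantaneous transmissions, billing the excess age at generation instants reduces the optimality of the threshold policy to an inequality for a single cycle. The same decomposition into cycles bounds the long-run cost of offline policies. It recovers the ratio $\sqrt2$ for the threshold policy, and gives the ratio $2$ for the randomized policy under i.i.d.\ positive inter-generation times with finite variance.

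\appendix[Proof of Lemma~\ref{lem:pasta}]
This is the martingale argument of \cite{wolff}. Suppose $0\le Z\le b$, and let $N(t)$ count the arrivals in $(0,t]$. For integers $j\ge1$, put
\[
D_j=\sum_{j-1<t_i\le j}Z(t_i)-q\int_{j-1}^jZ(s)\,ds.
\]
By left-continuity, $D_j$ is the limit as $m\to\infty$ of
\[
\sum_{l=0}^{m-1}Z(s_l)\Big(N(s_{l+1})-N(s_l)-\frac qm\Big),\quad s_l=j-1+\frac lm.
\]
Each of these sums has conditional mean zero given $\cF_{j-1}$, because $N(s_{l+1})-N(s_l)$ has mean $q/m$ and is independent of $\cF_{s_l}$. Each is bounded in absolute value by $b\,(N(j)-N(j-1)+q)$. By dominated convergence, the $D_j$ are martingale differences with uniformly bounded second moments.

The partial sums of $\sum_jD_j/j$ thus form an $L^2$-bounded martingale, which converges a.s. By Kronecker's lemma, $D_1+\dots+D_j=o(j)$ a.s. This proves the lemma for integer $t$. It extends to all $t$, since the sum in the lemma is nondecreasing in $t$ and the integral changes by at most $b$ between consecutive integers.

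\end{document}
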